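# Two diameter thresholds for matchings between clusters of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The D-family-matching problem of Cazals, Mazauric and Tetley compares two clusterings by grouping their n clusters into meta-clusters. Each meta-cluster must induce a graph of diameter at most D, and the score counts the items on which the two groupings agree. The problem is NP-hard. We determine how much larger a diameter D′ must be allowed for a polynomial time algorithm to compete with the best solution of diameter D.

There are two thresholds. The first is exactly 2D − 1. For every fixed D ≥ 2, this diameter gives a ratio O(log n), whereas with 2D − 2 even the ratio $2^{(\log n)^{1-\varepsilon}}$ is out of reach. Beyond this point, for D ≥ 4, the best ratio decreases as $(\log n)^{\Theta(1/D')}$. This yields the second threshold: diameter Θ(log log n) is necessary and sufficient for a constant ratio. Classical low-diameter decompositions give $n^{O(1/D')}$ and need diameter Θ(log n). The algorithms are randomized, and the lower bounds assume that NP has no randomized quasi-polynomial time algorithms.

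**Key-words:** Comparison of clusterings, graph decomposition, strong diameter, bicriteria approximation, hardness of approximation

## 1 Introduction

### 1.1 Meta-clusters and low-diameter decompositions

**Comparing clusterings.** Two runs of a clustering algorithm may find the same structure and still cut it into different pieces. A one-to-one matching of the clusters then reports a large disagreement. Cazals, Mazauric and Tetley [5] proposed to match groups of clusters instead, and to limit the complexity of a group by its diameter D in the intersection graph. They proved NP-completeness, solved the problem on trees, and designed heuristics from spanning trees. They also asked whether a constant ratio is achievable. The journal version, with Watrigant [6], proves APX-hardness.

**Decompositions with strong diameter.** A meta-cluster must contain the short paths joining its nodes. In other words, the constraint bears on the *strong* diameter. Ball growing [3] and random shifts [17] keep a fraction $n^{-O(1/D')}$ of the weight of any graph inside parts of strong diameter D′. These methods compete with the total weight, so they need diameter Θ(log n) to guarantee a constant fraction. For the related s-club edge deletion problem, Gaikwad [11] relaxes the diameter on graphs without long induced cycles, in fixed-parameter time in the number of deleted edges.

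**Decompositions with weak diameter.** Suppose instead that distances are measured in the whole graph. After doubling the diameter, one only has to assign each node to a nearby center. The rounding of Kleinberg and Tardos [14] then gives a constant ratio; see Krauthgamer and Roughgarden [15]. The resulting parts need not be connected, so they are not meta-clusters.

### 1.2 Main contributions

**Rationale.** The parameter D sets the scale of the comparison, and a user may accept somewhat coarser meta-clusters in exchange for a guarantee. Suppose that two clusterings agree well at scale D. At which scale D′ can a comparable agreement be found efficiently? Table 1 gives the answer.

**Table 1** Ratio against the optimum of diameter D, for fixed D ≥ 2.

| Output diameter D′ | Achievable | Not achievable |
|---|---|---|
| D ≤ D′ ≤ 2D − 2 | $n^{O(1/D')}$ [3] | $2^{(\log n)^{1-\varepsilon}}$ |
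| D′ = 2D − 1 | O(log n), and O(1) if D = 2 | $\frac1{15}(\log n)^{c/D'}$, for D ≥ 4 |
| D′ = 2D − 1 + 2p, p ≥ 1 | $O((\log n)^{1/p})$ | $\frac1{15}(\log n)^{c/D'}$, for D ≥ 4 |
| D′ growing with n | O(1) with D′ = O(log log n) | O(1) with D′ = o(log log n), for D ≥ 4 |

**Contributions.** In Section 2, we formalize the question. In Section 3, we state the two lower bounds. The first gives, in particular, a negative answer to the question of [5]. The second shows that strong diameter is harder than weak diameter under every constant relaxation. In Section 4, we give the algorithm, which applies to all intersection graphs and can also respect a bound on the number of meta-clusters. The complete proofs are in the appendix.

## 2 Comparison of clusterings with a relaxed diameter

The *intersection graph* G = (V, E, w) of two clusterings has one node per cluster. Two clusters sharing items are joined by an edge, weighted by the number of shared items. Every bipartite graph with positive integer weights and no isolated node arises in this way [5, Lemma 1].

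We write n = |V| and m = |E|, and we let t be the total weight. For S ⊆ V, w(S) is the weight of the edges of the induced graph G[S]. Logarithms are in base 2.

**Definition 1** (D-family-matching [5]). *A D-family-matching is a family of disjoint sets S ⊆ V, called meta-clusters, such that each G[S] has diameter at most D. Its score is the sum of the w(S). The optimal score is $\Phi_D(G)$, and the optimal score with at most k meta-clusters is $\Phi_{\le k,D}(G)$.*

**Definition 2** ((D, D′)-algorithm). *A (D, D′)-algorithm of ratio ρ is a randomized polynomial time algorithm that always returns a D′-family-matching, with expected score at least $\Phi_D(G)/\rho$. Both D′ and ρ may depend on n, and D′ is assumed computable in time polynomial in n.*

We write RQP for randomized quasi-polynomial time with one-sided error.

**Remark 1.** For β ≥ 1, such an algorithm distinguishes $\Phi_D(G)\ge 2\rho\beta$ from $\Phi_{D'}(G)\le\beta$ in O(t) runs. Indeed, its score exceeds β with probability at least 1/t in the first case, and never in the second. Our reductions write the weights in unary, so the two clusterings can be listed item by item.

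## 3 Small relaxations of the diameter do not suffice

The proofs for this section are in Appendix B.

### 3.1 The diameter must almost double

**Theorem 1.** *Let D ≥ 2 and ε > 0. Unless NP = RP, no (D, 2D − 2)-algorithm has a constant ratio. Unless NP ⊆ RQP, none has ratio $2^{(\log n)^{1-\varepsilon}}$.*

The reduction encodes graph coloring with words of length D − 1. Compatible words can be rewritten into one another directly, whereas conflicting words must first be erased. This accounts for the factor two. We then amplify a small gap by tensor products, bounding the score by an operator norm, in the spirit of analytic proofs of parallel repetition [8].

### 3.2 No bounded diameter gives a constant ratio

The next result holds even for clusterings that agree on almost all items at diameter 4.

**Theorem 2.** *There is an absolute constant a with the following property. Given integers d ≥ 2 and D′ ≥ 4, and a 3SAT formula of size N ≥ 2, one can construct in time $N^{d^{aD'}}$ an intersection graph G such that:*

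- *if the formula is satisfiable, then $\Phi_4(G)\ge(1-1/d)\,t$;*
- *otherwise, $\Phi_{D'}(G)\le 5t/d$.*

**Corollary 1.** *Let D′ ≥ D ≥ 4. If D′ is constant, then no (D, D′)-algorithm has a constant ratio unless NP = RP. For any D′ = D′(n), none has ratio $\frac1{15}(\log n)^{c/D'}$ unless NP ⊆ RQP, where c > 0 is an absolute constant.*

The weight is carried by dense graphs of large girth, which need outside nodes as shortcuts. These shortcuts are scarce, and allocating them well amounts to solving Label Cover. Testing at many scales is reminiscent of the hardness of Unique Coverage [7]. The use of girth to exclude unintended paths is familiar from network design [1].

## 4 Approximation algorithms for general intersection graphs

**Theorem 3.** *Given G and integers D ≥ 2, p ≥ 0 and k ≥ 1, a randomized algorithm returns a (2D − 1 + 2p)-family-matching with at most k meta-clusters and expected score at least*
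$$\frac{\Phi_{\le k,D}(G)}{O\big(D^2(\log n)^{1/\max(p,1)}\big)}.$$
*Its running time is $n^{O(D)}$ times a polynomial in the input size. For D = 2, the denominator is O(1) already for p = 0.*

Take k = n and p = ⌊(D′ − 2D + 1)/2⌋, which is at least D′/4 when D′ ≥ 4D. Together with Corollary 1, this gives the following.

**Corollary 2.** *Assume NP ⊄ RQP and fix D ≥ 4. For D′ ≥ 4D, the ratio $O((\log n)^{4/D'})$ is achievable and the ratio $\frac1{15}(\log n)^{c/D'}$ is not. In particular, a constant ratio is achievable with D′ = O(log log n), and not with D′ = o(log log n).*

Theorem 3 follows from Lemmas 2 to 5 below, which are proved in Appendix C. We write OPT for $\Phi_{\le k,D}(G)$, and we may assume D, p ≤ n.

### 4.1 Shallow sets from a linear program

**Definition 3** (Frame). *A frame with root c ∈ E is a set T ⊆ V containing both ends of c, such that every node of T is within distance D − 1 of an end of c in G[T].*

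A frame induces a graph of diameter at most 2D − 1. A union of frames with the same root is a frame.

**Lemma 1.** *If G[S] has diameter at most D, then S is a frame with root c, for every edge c of G[S].*

*Proof.* Since G[S] is bipartite, the distances from a node to the two ends of c are different. Both are at most D. □

Consider a list of frames with a common root, and let $\mu_v$ be the number of them that contain v. The *overlap* of the list is
$$\Psi=\sum_{uv\in E}w_{uv}\min(\mu_u,\mu_v).$$

**Lemma 2.** *For some $M=n^{O(1)}$, one can compute, with probability at least 1/2, a list of at most M frames for each root c such that:*

- *every node is in at most 2M frames overall, and there are at most 2kM frames;*
- *the overlaps of the lists satisfy $\sum_c\Psi_c\ge M\cdot\mathrm{OPT}/(4D)$.*

### 4.2 Merging or growing the frames

The overlap counts an edge even when its ends lie in different frames. Merging frames captures such edges, but only at one scale of the multiplicities $\mu_v$, which loses a factor log n.

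To reduce this loss, we grow a ball around each frame at each scale. If the balls expand quickly, a few frames suffice to capture one scale. If they do not, one frame can serve all scales at once. The inner layers of a ball are charged exponentially more than the outer ones, so that resolving conflicts later does not cost a factor p.

**Definition 4** (Candidate). *A p-candidate consists of a frame T, a set S ⊇ T, and ranks rk : S → ℕ. The rank is zero on T. Every v ∈ S ∖ T has rk(v) < p, and has a neighbor in S that is in T or has a larger rank. Given prices $\pi_v>0$, the cost of the candidate is $\sum_{v\in S}2^{\mathrm{rk}(v)}\pi_v$. Its weight is w(S).*

We write $\pi(S)=\sum_{v\in S}\pi_v$.

**Lemma 3.** *Let $T_1,\dots,T_K$ be frames with a common root and overlap Ψ. Let $\Pi=\sum_i\pi(T_i)$ and L = 1 + ⌊log K⌋. One can compute in polynomial time a p-candidate whose weight divided by its cost is at least Ψ/(ρΠ), where $\rho=O(L^{1/\max(p,1)})$. If D = 2, one can take ρ = 4.*

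From now on, ρ is the value given by Lemma 3 for K = M, so that L = O(log n).

### 4.3 Packing the candidates

**Lemma 4.** *From the lists of Lemma 2, one can compute in polynomial time p-candidates C and coefficients $\lambda_C\ge0$ such that*
$$\sum_{C\ni v}\lambda_C2^{\mathrm{rk}_C(v)}\le1\quad(v\in V),\qquad \sum_C\lambda_C\le k,\qquad \sum_C\lambda_Cw(C)\ge\frac{\mathrm{OPT}}{48D\rho}.$$

**Lemma 5.** *From these coefficients, one can sample a (2D − 1 + 2p)-family-matching with at most k meta-clusters and expected score at least $\sum_C\lambda_Cw(C)/(8D+20)$.*

*Proof of Theorem 3.* Apply Lemma 2, and return the empty family if it fails. Otherwise, apply Lemmas 4 and 5. The expected score is OPT/O(D²ρ). □

## 5 Outlook

The value 2D − 1 is the diameter obtained when a meta-cluster is replaced by a breadth-first tree grown from one of its edges. Theorem 1 shows that this loss, which is natural for methods based on spanning trees such as those of [5], is unavoidable for every efficient method with a polylogarithmic ratio.

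Three questions remain. The constants in the exponents of Corollary 2 do not match. For D = 3, we do not know whether some bounded diameter gives a constant ratio, as it does for D = 2. Finally, the running time $n^{O(D)}$ comes only from Lemma 2, and a faster construction of the frames would be needed in practice.

## A Appendix - Table of notations

| Notation | Definition |
|---|---|
| n, m, t | Number of nodes, number of edges, and total weight of G |
| D, D′ | Diameter of the reference solution, and of the output |
| $\Phi_D$, $\Phi_{\le k,D}$ | Optimal scores |
| p | Number of growth steps |
| $\mu_v$, Ψ | Multiplicity of v in a list of frames, and overlap of the list |
| $\pi_v$, rk(v) | Price and rank of v |

Other symbols are local to the subsection in which they appear.

## B Appendix - Small relaxations of the diameter do not suffice

### B.1 The diameter must almost double

This section proves Theorem 1. For some ζ > 0, it is NP-hard to decide whether a 5-regular graph $\Gamma_0$ is 3-colorable, or every 3-coloring leaves at least a fraction ζ of its edges monochromatic [18, 10].

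Let Γ be the Cartesian product of $\Gamma_0$ with a triangle, and let N = |V(Γ)|. In the first case, a proper coloring χ gives the coloring (v, i) ↦ i − χ(v) mod 3. Thus Γ splits into three independent sets of size N/3. In the second case, independent sets of Γ are proper partial colorings of $\Gamma_0$. By regularity, they have size at most (1/3 − γ)N, where γ = ζ/6.

**Words.** Set h = D − 1. The alphabet has a *plain* letter a and a *barred* letter ā for each a ∈ V(Γ). Two words of length h *clash* if, for some edge ab of Γ, one contains the plain letter a and the other the plain letter b.

Write x ∼ y if x and y do not clash and differ in at most one position. In addition, set $\bar a^h\sim\bar b^h$ for all a, b.

**Claim 1.** *If I is independent in Γ, any two words over the plain and barred letters of I are joined by walks of lengths exactly h and h + 1 through such words. If ab is an edge of Γ, every walk from $a^h$ to $b^h$ has length at least 2h.*

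*Proof.* For the first statement, rewrite the positions one at a time, and note that x ∼ x for these words.

For the second, each step changes the number of occurrences of a plain letter by at most one. The last word containing a therefore comes after at least h − 1 steps. The next word does not clash with it, and so contains no b. At least h further steps are needed. □

**Weights.** Let Ω be the set of words $(a,i):=a^i\bar a^{h-i}$ with 0 ≤ i ≤ h, so that |Ω| = ND. For $u\in\mathbb R^\Omega$, write $u_i=u(\cdot,i)$. Let η be the inverse of a large integer, depending only on D and γ. Define
$$\mathcal E(u)=\sum_{i=1}^h\|u_i-u_{i-1}\|^2+\eta\,\|u_0-\operatorname{mean}(u_0)\|^2 .$$

This is the Laplacian form of a weighted graph on Ω. Its edges join (a, i − 1) to (a, i) with weight 1, and (a, 0) to (b, 0) with weight η/N. All weighted degrees are at most 2. Hence the symmetric matrix A defined by $u^\top Au=\|u\|^2-\mathcal E(u)/4$ is positive semidefinite and has nonnegative entries. Moreover, $A_{xy}>0$ implies x ∼ y. Set
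$$\lambda_1=1-\frac{\eta}{4D}\cdot\frac23,\qquad \lambda_0=1-\frac{\eta}{4D}\Big(\frac23+\frac\gamma2\Big).$$

**Claim 2.** *Let η be small enough. Let X, Y ⊆ Ω be such that K = {a : (a, h) ∈ X ∩ Y} has size at most (1/3 − γ)N. Then the X × Y submatrix of A has operator norm at most $\lambda_0$.*

*Proof.* Let f and g be unit vectors supported on X and Y. Set u = (f + g)/2 and v = (f − g)/2, so that $\|u\|^2+\|v\|^2=1$. Since $f^\top Ag=u^\top Au-v^\top Av\le u^\top Au$, we have
$$\delta:=4(1-f^\top Ag)\ge4\|v\|^2+\mathcal E(u).$$
We must show that δ/η ≥ (2/3 + γ/2)/D, so we may assume δ ≤ η.

Let φ equal $u_0$ on K and zero elsewhere. Let $P_a=\sum_i(u_i(a)-u_{i-1}(a))^2$. For a ∉ K, one of f and g vanishes at (a, h), and so $|u_h(a)|=|v_h(a)|$. By Cauchy–Schwarz, for all a and i,
$$|u_i(a)-\varphi(a)|\le\sqrt{hP_a}+|v_h(a)|.$$
Thus $\|u_i-\varphi\|\le\theta:=(\sqrt h+1)\sqrt\eta$ for every i. As $\|u\|^2\ge1-\eta$, we get $\|\varphi\|\ge\sqrt{(1-\eta)/D}-\theta$.

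Since φ is supported on K, we also have $\|\varphi-\operatorname{mean}(\varphi)\|^2\ge(2/3+\gamma)\|\varphi\|^2$. Therefore
$$\sqrt{\delta/\eta}\ \ge\ \|u_0-\operatorname{mean}(u_0)\|\ \ge\ \sqrt{2/3+\gamma}\,\Big(\sqrt{(1-\eta)/D}-\theta\Big)-\theta .$$
The right-hand side does not depend on Γ, and it tends to $\sqrt{(2/3+\gamma)/D}$ as η → 0. □

**Definition 5** (Construction of $G_r$). *Each side of $G_r$ is a copy of the set of r-tuples of words. A left node x and a right node y are adjacent if $x_j\sim y_j$ for all j. The weight of this edge is $1+\Lambda\prod_jA_{x_jy_j}$, where A is extended by zero outside Ω and $\Lambda=(4N/\eta)^r(2N)^{2hr}$. Isolated nodes are removed.*

The weights are integers. The size of $G_r$ and its total weight are $N^{O(r)}$.

*Proof of Theorem 1.* Suppose that Γ splits into three independent sets of size N/3. For each sequence $(I_1,\dots,I_r)$ of these sets, group all nodes whose j-th word is over the letters of $I_j$ for every j. These $3^r$ sets are disjoint. By Claim 1, each has diameter at most h + 1 = D, since one of the lengths h and h + 1 has the required parity.

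For each of the three sets I, the indicator of I × {0, …, h} has $\mathcal E=2\eta N/9$. The three values of $u^\top Au$ thus add up to $\lambda_1ND$, and
$$\Phi_D(G_r)\ge\Lambda(\lambda_1ND)^r .$$

Suppose now that the independent sets of Γ have size at most (1/3 − γ)N. Let S be a meta-cluster of diameter at most 2D − 2 = 2h. Let S′ and S″ be its left and right nodes in $\Omega^r$, and let $X_j$ and $Y_j$ be their j-th projections.

Nodes on opposite sides are at odd distance, hence at distance less than 2h. By Claim 1, the set $\{a:a^h\in X_j\cap Y_j\}$ is independent. Operator norms multiply under tensor products, so Claim 2 gives
$$\mathbf 1_{S'}^\top A^{\otimes r}\mathbf 1_{S''}\le\lambda_0^r\sqrt{|S'||S''|}\le\lambda_0^r\,\frac{|S'|+|S''|}2 .$$
Sum over the meta-clusters, and add 1 for each of the at most $(2N)^{2hr}$ edges. We obtain
$$\Phi_{2D-2}(G_r)\le2\Lambda(\lambda_0ND)^r .$$

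The gap is $\frac12(\lambda_1/\lambda_0)^r$. A constant r makes it larger than any given constant. For ε < 1 and $r=\lceil\log N\rceil^{\lceil2/\varepsilon\rceil}$, the size is quasi-polynomial and $(\log n)^{1-\varepsilon}=o(r)$. Remark 1 concludes the proof. □

### B.2 No bounded diameter gives a constant ratio

This section proves Theorem 2 and Corollary 1.

A *Label Cover* instance is a bipartite graph on X ∪ Y, with alphabets $\Sigma_X$ and $\Sigma_Y$ and a map $f_{xy}:\Sigma_Y\to\Sigma_X$ for each edge. A labeling satisfies xy if $f_{xy}$ sends the label of y to that of x. The *value* is the largest fraction of edges that can be satisfied.

We use the following standard result [2, 19, 9]. For every r ≥ 1, a formula of size N can be mapped in time $N^{O(r)}$ to an instance that is regular on each side and has alphabets of size $2^{O(r)}$. Its value is 1 if the formula is satisfiable, and at most $2^{-r}$ otherwise.

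A *Q-fold cover* of a multigraph replaces each node by Q copies, and each edge by a perfect matching between the copies of its ends. The next lemma uses the method of Margulis [16].

**Lemma 6.** *Let Z be a connected loopless multigraph with e ≥ 2 edges, and let g ≥ 2. A cover of Z of girth greater than g can be constructed in time $e^{O(g)}$.*

*Proof.* The matrices $\alpha=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $\alpha^\top$ freely generate a free group (Sanov's theorem). Hence so do the matrices $\gamma_i=\alpha^i\alpha^\top\alpha^{-i}$, for 1 ≤ i ≤ e.

A nonempty reduced word of length at most g in the $\gamma_i$ is not the identity, and its entries are at most $(13e^2)^g$ in absolute value. It therefore differs from the identity modulo $q=(13e^2)^g+2$.

Index the copies by $SL_2(\mathbb Z/q)$. If uv is the i-th edge, join (u, γ) to $(v,\gamma\gamma_i)$ for every γ. A cycle of length at most g would give such a word equal to the identity modulo q. □

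**Parameters.** By Lemma 6, let H be a cover of $K_{2d,2d}$ of girth greater than 2D′ + 1. It has $\nu=d^{O(D')}$ nodes and dν edges. Let σ(v) ∈ {0, 1} be the side of a node v of H. Set
$$J=16d\nu^2,\qquad \varepsilon=4^{-J}/(d\nu^2).$$
Take the Label Cover instance with r = ⌈log(1/ε)⌉ = O(J), and view $\Sigma_X$ as a subset of $\mathbb F_2^{O(r)}$.

A *test* τ consists of:

- a node x ∈ X, and a neighbor $y_v$ of x for each v ∈ V(H);
- a level ℓ ∈ {1, …, J};
- a linear map $\varphi:\mathbb F_2^{O(r)}\to\mathbb F_2^J$.

We write $\varphi_\ell$ for the first ℓ coordinates of φ. For a uniformly random φ, two distinct labels collide under $\varphi_\ell$ with probability $2^{-\ell}$.

**Sites, connectors and gadgets.** Let Z be the following multigraph with a central node. For each (y, σ) ∈ Y × {0, 1}, a node is joined to the center by parallel edges labeled by the elements of $\Sigma_Y$. For each test of level ℓ, a node is joined to the center by parallel edges labeled by the elements of $\mathbb F_2^\ell$.

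Let $\tilde Z$ be a Q-fold cover of Z of girth greater than 4D′ + 3, given by Lemma 6. Every ball of radius 2D′ + 1 in $\tilde Z$ induces a tree. The copies of the center are called *sites*, those of the nodes (y, σ) *connectors*, and those of the tests *gadgets*.

A site κ has one neighboring connector κ(y, σ, b) for each (y, σ) and each label b. It has one neighboring gadget κ(τ, β) for each test τ and each label β. Conversely, each connector or gadget has exactly one neighboring site per label.

**Definition 6** (Construction of G). *Each connector over (y, σ) is a node of G on side σ. Each gadget is replaced by a copy of H, whose edges are called heavy. Each site κ creates the following light edges:*

- *all edges between its connectors on opposite sides;*
- *an edge between node v of the gadget κ(τ, β) and the connector $\kappa(y_v,1-\sigma(v),b)$, whenever $\varphi_\ell(f_{xy_v}(b))=\beta$. Here x, $y_v$, ℓ and φ are those of τ.*

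*Light edges have weight 1. The weight of a heavy edge is d times the number of light edges.*

The graph G is bipartite, and its light edges weigh at most t/d in total. The multigraph Z has $N^{O(J^2)}$ edges, so the construction takes time $N^{O(J^2D')}=N^{d^{O(D')}}$.

Sites are not nodes of G. A walk in G projects to a walk in $\tilde Z$: a heavy edge stays at its gadget, and a light edge becomes two steps through the site that created it.

**Lemma 7.** *If the formula is satisfiable, then $\Phi_4(G)\ge(1-1/d)t$.*

*Proof.* Let the labels a(x) and b(y) satisfy all edges. For each site κ, group the connectors κ(y, σ, b(y)) and the gadgets $\kappa(\tau,\varphi_\ell(a(x)))$, over all (y, σ) and τ. These sets partition the nodes of G and keep all heavy edges.

In each set, the connectors induce a complete bipartite graph. Each gadget node v is adjacent to $\kappa(y_v,1-\sigma(v),b(y_v))$. The diameter is therefore at most 4. □

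**Lemma 8.** *If the formula is not satisfiable, then $\Phi_{D'}(G)\le5t/d$.*

*Proof.* Fix a D′-family-matching. A connector of a site κ is *active at κ* if it shares a meta-cluster with another connector of κ. Let $\Lambda_{\kappa,y}$ be the set of labels b such that κ(y, σ, b) is active at κ for some σ.

**Claim 3.** *The average of $|\Lambda_{\kappa,y}|$ over all sites κ and all y ∈ Y is at most 4.*

*Proof.* Consider a meta-cluster with j connectors. Join each of them to the sites at which it is active, and let e be the number of edges obtained. This graph lies in a ball of radius 2D′ + 1 of $\tilde Z$, so it is a forest. Each of its sites has degree at least 2. Hence e ≤ j + e/2, that is, e ≤ 2j.

There are 2|Y|Q connectors in total, and so $\sum_{\kappa,y}|\Lambda_{\kappa,y}|\le4|Y|Q$. □

Call a gadget *degenerate* if its test has $y_v=y_{v'}$ for some v ≠ v′. Call it *bridged* if it can be written as κ(τ, β) so that, for some v ≠ v′,
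$$\beta\in\varphi_\ell\big(f_{xy_v}(\Lambda_{\kappa,y_v})\big)\cap\varphi_\ell\big(f_{xy_{v'}}(\Lambda_{\kappa,y_{v'}})\big).$$

**Claim 4.** *In a gadget that is neither degenerate nor bridged, at most a fraction 1/d of the heavy edges lie inside meta-clusters.*

*Proof.* Let S be a meta-cluster. Take a shortest path in G[S] between two nodes of the gadget, and suppose that it leaves the gadget. It then has a subpath from some v to some v′ ≠ v in the gadget, whose interior is nonempty and lies outside.

This subpath projects to a closed walk of length at most 2D′ that meets the gadget only at its ends. The walk lies in a tree, so it leaves and returns through the same site κ.

The second and the next-to-last nodes of the subpath are thus connectors of κ, over $y_v$ and $y_{v'}$. They are distinct because $y_v\ne y_{v'}$. Both are in S, so both are active at κ. By the definition of the light edges, the gadget is bridged, a contradiction.

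Hence the nodes of S in the gadget are pairwise within distance D′ in H. By the girth of H, they induce a forest. All meta-clusters together keep at most ν of the dν edges. □

**Claim 5.** *At most a fraction 3/d of the gadgets are degenerate or bridged.*

*Proof.* Pick x uniformly, and two independent uniform neighbors y and y′ of x. Given any lists $\Lambda_y\subseteq\Sigma_Y$, set $s=|\Lambda_y|$ and $P=f_{xy}(\Lambda_y)$. Define s′ and P′ similarly from y′. With the convention 0/0 = 0, we have
$$\mathbb E\,\frac{|P\cap P'|}{ss'}\le\varepsilon.\tag{1}$$
Indeed, label each y with a random element of its list. Independently, label each x with the image of a random element of the list of a random neighbor. Empty lists give arbitrary labels. The expected fraction of satisfied edges is at least the left-hand side of (1).

With singleton lists, (1) gives Pr[y = y′] ≤ ε. So the fraction of degenerate gadgets is at most ν²ε ≤ 1/d.

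Next, we claim that
$$\sum_{\ell=1}^J\mathbb E_\varphi\,|\varphi_\ell(P)\cap\varphi_\ell(P')|\ \le\ 2(s+s')+J\,4^J\,\frac{|P\cap P'|}{ss'}.\tag{2}$$
The ℓ-th term is at most $2^\ell$, which proves (2) when $\max(s,s')\ge2^J$. Otherwise $ss'<4^J$. Counting collisions shows that the ℓ-th term is at most $|P\cap P'|+\min(2^\ell,ss'2^{-\ell})$. The minima add up to at most $4\sqrt{ss'}\le2(s+s')$, which proves (2).

The number of gadgets equals the number of pairs (κ, τ). Take a union bound over v ≠ v′, and apply (2) to the lists $\Lambda_{\kappa,\cdot}$ of a uniformly random site. By regularity, y and y′ are each uniform in Y. Claim 3 and (1) then bound the fraction of bridged gadgets by
$$\nu^2\big(16/J+4^J\varepsilon\big)=2/d. \qquad\square$$

By Claims 4 and 5, at most a fraction 4/d of the heavy edges are kept. The light edges add at most t/d. This proves Lemma 8. □

Lemmas 7 and 8 prove Theorem 2.

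*Proof of Corollary 1.* Since $\Phi_D\ge\Phi_4$, Theorem 2 gives a gap of (d − 1)/5. The first statement follows from Remark 1 with d a large constant.

For the second, set c = 1/(3a), and suppose that the ratio $\rho=\frac1{15}(\log n)^{c/D'}$ is achieved. Stars show that ρ ≥ 1. Given a formula of size N, set
$$n=2^{\lceil\log N\rceil^2+1},\qquad D'=D'(n),\qquad d=\lfloor15\rho\rfloor\ge15 .$$
For large N we have $d^{aD'}\le(\log n)^{1/3}\le\log N$, so G has at most n/2 nodes.

Before fixing the heavy weight, add a disjoint path of light edges to reach exactly n nodes. Lemmas 7 and 8 remain valid, and $t=n^{O(1)}$. Since (d − 1)/5 ≥ 2ρ, Remark 1 places 3SAT in RQP. □

## C Appendix - Approximation algorithms for general intersection graphs

### C.1 Shallow sets from a linear program

We unfold G into trees of paths, and use the rounding of Garg, Konjevod and Ravi [13].

*Proof of Lemma 2.* For each edge c, define a tree with root c. Its other nodes are the simple paths of length between 1 and D − 1 that start at an end of c and avoid the other end. The parent of a path is obtained by removing its last edge, and the parent of a path of length 1 is c.

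A path *reaches* its last node, and c reaches both its ends. We write Q ⪰ P if Q is P or a descendant of P.

Take a variable $x_P\ge0$ for each tree node. Let $y_{c,v}$ be the sum of $x_P$ over the nodes of the tree of c that reach v. Solve the following program, which is a linear program of size $n^{O(D)}$:
$$\max\ \sum_c\sum_{uv\in E}w_{uv}\min(y_{c,u},y_{c,v})$$
subject to
$$\sum_cy_{c,v}\le1\ \ (\text{all }v),\qquad\sum_cx_c\le k,\qquad\sum_{Q\succeq P,\ Q\text{ reaches }v}x_Q\le x_P\ \ (\text{all }P,v).$$

Let LP be its value. In each optimal meta-cluster that has an edge, choose an edge c and a breadth-first forest from its ends. By Lemma 1, setting x = 1 on these roots and on the paths of these forests gives a feasible solution. Hence $\mathrm{LP}\ge\mathrm{OPT}\ge\max_ew_e$.

Keep the root c with probability $x_c$. Keep each child Q of a kept node P independently, with probability $x_Q/x_P\le1$. The nodes of G reached by the kept nodes form a set T, which is empty or a frame.

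Let X be the number of kept nodes that reach v, so that $\mathbb EX=y_{c,v}$. Two nodes Q and Q′ with lowest common ancestor P are both kept with probability $x_Qx_{Q'}/x_P$. A node has at most D ancestors, itself included. The last constraint therefore gives $\mathbb EX^2\le D\,y_{c,v}$. By Cauchy–Schwarz,
$$y_{c,v}/D\le\Pr[v\in T]\le y_{c,v}.$$

Draw M independent samples for each c, where M is a large constant multiple of $Dm^2\lceil\log n\rceil$, and discard the empty ones. Let $\mu_{c,v}$ be the number of samples for c that contain v. By Chernoff bounds, the following conditions, which can be checked, all hold with probability at least 1/2:

- every node is in at most 2M frames, and there are at most 2kM frames;
- $\mu_{c,v}\ge My_{c,v}/(2D)$ whenever $y_{c,v}\ge1/(2m^2)$.

The objective has m² terms. Those whose minimum is below 1/(2m²) contribute at most $\frac12\max_ew_e\le\mathrm{LP}/2$. The others give $\sum_c\Psi_c\ge M\cdot\mathrm{LP}/(4D)$. □

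### C.2 Merging or growing the frames

We first define the *union* of candidates with a common root. Take the union of their frames and the union of their sets. The rank is zero on the new frame, and elsewhere it is the largest rank received by the node. The result is a candidate: for a node outside the frame, use its neighbor in a candidate that gave it its largest rank. The cost of a union is at most the sum of the costs.

*Proof of Lemma 3.* The root edge ensures Ψ > 0, so we may scale the prices to get Π = Ψ. A *scale* is one of the L powers of two s ≤ K. Define
$$U_s=\{v:\mu_v\ge s\},\qquad E_s=\{uv\in E:s\le\min(\mu_u,\mu_v)<2s\},$$
and let $W_s$ be the weight of $E_s$. The sets $E_s$ are disjoint, and
$$\sum_ssW_s\ge\Psi/2,\qquad\sum_ss\,\pi(U_s)\le2\Psi.\tag{3}$$

**The case D = 2.** Each $U_s$ contains the ends of the root, and otherwise only their neighbors. It is therefore a frame. By (3), some scale has $W_s\ge\pi(U_s)/4$.

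**The case p ≤ 1.** Choose s with $sW_s\ge\Psi/(2L)$. Select each frame independently with probability 1/s, and let S be their union. A node of $U_s$ is missed with probability at most 1/e. So $\mathbb E\,w(S)\ge(1-2/e)W_s>W_s/4$, while $\mathbb E\,\pi(S)\le\Psi/s\le2LW_s$. The method of conditional expectations finds S with w(S) > π(S)/(8L).

**The case p ≥ 2.** Set $R=\max(8,\lceil L^{1/p}\rceil)$. Call a scale *useful* if
$$\pi(U_s)\le16W_s\quad\text{and}\quad\Psi\le8LsW_s .$$
The scales that violate the first condition contribute at most Ψ/8 to $\sum_s sW_s$, and so do those that violate the second. Hence
$$\sum_{s\text{ useful}}sW_s\ge\Psi/4.\tag{4}$$

For each useful scale separately, run the following procedure. Start with the graph $H=(U_s,E_s)$, and set $\gamma=sW_s/(4\Psi)$. Degrees are weighted and taken in the current H, and vol(A) is the sum of the degrees of the nodes of A. For i = 1, …, K:

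1. While some node v of H has degree less than $\pi_v/64$, delete it.
2. Let $A_0=T_i\cap V(H)$ and $\sigma_i=\operatorname{vol}(A_0)$. If $\sigma_i<\gamma\,\pi(T_i)$, then i is *skipped*, and we move to the next index.
3. Let $A_l$ be the set of nodes within distance l of $A_0$ in H. Let q be the smallest l ∈ {1, …, p − 1} with $\operatorname{vol}(A_l)\le R\operatorname{vol}(A_{l-1})$, and call i *slow*. If there is no such l, set q = p and call i *fast*.
4. Record the candidate $T_i\cup A_q$, with rank q − l on $A_l\setminus A_{l-1}$ for 1 ≤ l ≤ q. Let $g_{s,i}$ be the weight of the edges of H incident to $A_{q-1}$. These edges lie inside the candidate.
5. If i is fast, delete $A_{p-1}$ from H.

Over the whole procedure, step 1 removes weight at most $\pi(U_s)/64\le W_s/4$. It also guarantees π(A) ≤ 64 vol(A) for all A ⊆ V(H) in steps 2 to 4.

The volume grows by a factor at least R at each step up to $A_{q-1}$. Hence
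$$2g_{s,i}\ge\operatorname{vol}(A_{q-1})\ge R^{q-1}\sigma_i,\tag{5}$$
and the nodes of positive rank in the recorded candidate cost at most
$$\sum_{l=1}^{q-1}2^{q-l}\cdot64\operatorname{vol}(A_l)\le128\operatorname{vol}(A_{q-1})\sum_{j\ge0}(2/R)^j\le342\,g_{s,i}.\tag{6}$$
A fast index deletes the edges it counts, so $\sum_{i\text{ fast}}g_{s,i}\le W_s$. By (5),
$$\sum_{i\text{ fast}}\sigma_i\le2W_s/R^{p-1}.\tag{7}$$

There are two cases, treated in the two following claims.

**Claim 6.** *If, for some useful s, the final graph H has weight less than $W_s/2$, then the union of the fast candidates of this scale has ratio at least 1/(436R).*

*Proof.* Step 5 has removed weight at least $W_s/4$, all of it inside the union. By step 2, (7) and usefulness, the frames cost at most
$$\frac1\gamma\sum_{i\text{ fast}}\sigma_i\le\frac{8\Psi}{sR^{p-1}}\le\frac{64LW_s}{R^{p-1}}\le64RW_s .$$
By (6), the nodes of positive rank cost at most $342W_s$. The remaining nodes lie in $U_s$ and have rank zero, so they cost at most $16W_s$. As R ≥ 8, the total is at most $109RW_s$. □

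**Claim 7.** *Suppose that, for every useful s, the final graph H has weight at least $W_s/2$. Let $C_i$ be the union of $T_i$ and of its candidates at all scales where i is slow. Then some $C_i$ has ratio at least 1/(173R).*

*Proof.* Fix a useful s. Degrees never increase, and every node of the final graph is in at least s frames. Therefore $\sum_i\sigma_i\ge sW_s$.

The skipped indices contribute at most $\gamma\Pi=sW_s/4$ to this sum. By (7), the fast ones contribute at most $W_s/4$. So the slow ones contribute at least $sW_s/2$, and (5) gives $\sum_{i\text{ slow}}g_{s,i}\ge sW_s/4$.

Let $g_i$ be the sum of $g_{s,i}$ over the scales where i is slow. By (4), $\sum_ig_i\ge\Psi/16$. Since the sets $E_s$ are disjoint, $w(C_i)\ge g_i$.

The last layer of a slow candidate costs at most $64\operatorname{vol}(A_q)\le128Rg_{s,i}$. With (6), the cost of $C_i$ is at most $\pi(T_i)+171Rg_i$. The total cost of the $C_i$ is thus at most
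$$\Psi+171R\sum_ig_i\le173R\sum_ig_i,$$
while their total weight is at least $\sum_ig_i$. □

Claims 6 and 7 prove the lemma with ρ = 436R. □

### C.3 Packing the candidates

The first proof uses the multiplicative updates of Garg and Könemann [12]. The second uses sampling with alterations, as in [4], with priority given to the larger rank.

*Proof of Lemma 4.* Add a resource ⊥ to V, and set n′ = n + 1. A candidate has the usage vector a, with $a_v=2^{\mathrm{rk}(v)}$ on its nodes, $a_\bot=1/k$, and zero elsewhere.

Let π be positive prices on the n′ resources, with sum |π|. For the list of root c, add $\pi_\bot/k$ to the price of one end of c, and let $\Pi_c$ be the resulting total price of its frames. With these prices, the cost of a candidate with root c is ⟨a, π⟩.

By Lemma 2, $\sum_c\Pi_c\le2M|\pi|$. So the best list has $\Psi_c/\Pi_c\ge\mathrm{OPT}/(8D|\pi|)$. Lemma 3 then returns a candidate C with
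$$w(C)\ge B\,\frac{\langle a,\pi\rangle}{|\pi|},\qquad\text{where }B=\frac{\mathrm{OPT}}{8D\rho}.$$

Start with all prices equal to 1. While |π| < n′², compute such a candidate, give it the coefficient $\lambda=1/\max_va_v$, and multiply each $\pi_v$ by $1+\lambda a_v$. Each iteration doubles some price, and all prices stay below 2n′². So there are O(n log n) iterations.

Since $2^z\le1+z$ on [0, 1], the total usage $\sum\lambda a_v$ of each resource is at most log(2n′²). An iteration multiplies |π| by at most exp(λw(C)/B), and |π| grows from n′ to at least n′². Hence $\sum\lambda w(C)\ge B\ln n'$.

Divide all coefficients by ⌈log(2n′²)⌉ ≤ 4 log n′. Every usage is now at most 1, and the total weight is at least (B ln 2)/4 ≥ B/6. □

*Proof of Lemma 5.* Set κ = 4D + 10. Select each candidate C independently with probability $\lambda_C/\kappa$. If more than k are selected, return the empty family.

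A selected candidate *loses* a node v if another selected candidate contains v with at least the same rank. For each selected candidate that loses neither end of its root, consider the graph induced by the nodes it does not lose. Output the nodes within distance D − 1 + p of the root in this graph. The sets obtained are disjoint, and each has diameter at most 2(D − 1 + p) + 1.

Condition on C being selected. By the first inequality of Lemma 4, C loses v with probability at most $2^{-\mathrm{rk}_C(v)}/\kappa$. By the second one and Markov's inequality, the probability that at least k other candidates are selected is at most 1/κ.

Each node of C has a route of length at most p + D − 1 to the root. The route follows strictly increasing ranks until it enters the frame, and then takes a shortest path in the frame. Along it, the sum of $2^{-\mathrm{rk}}$ is at most 2 + (D − 1), not counting the ends of the root.

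An edge inside C is kept if at most k candidates are selected, and C loses neither an end of its root nor a node on the routes of the two ends of the edge. This fails with probability at most
$$\frac{1+2+2(D+1)}{\kappa}=\frac12 .$$
The expected score is therefore at least $\sum_C\lambda_Cw(C)/(2\kappa)$. □
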